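\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Shuffling, Searching, and the Limits of\\ Simulating MapReduce in the BSP Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the correspondence between the MapReduce framework and the BSP model can be taken. Goodrich, Sitchinava and Zhang showed that MapReduce simulates BSP with constant slowdown. We show that the converse fails, and for deterministic algorithms we determine the cost of one shuffle step. Consider $N$ items whose keys come from a universe of size $U$ and occur at most twice each, and $P$ processors that may each send and receive at most $M<N$ messages per superstep. If $M$ and $PM/N$ exceed a constant, then shuffling the items deterministically takes
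\[
\Theta\bigl(\min\{\lceil U/(PM)\rceil,\ \log_M N\}\bigr)
\]
supersteps. Thus one can do no better than to reserve an address for every possible key or to sort. The lower bound is unconditional and allows messages of any length. It also holds for deterministically answering a batch of distinct exact-match queries, even if the data have been preprocessed arbitrarily into $N^{2-\epsilon}$ bits, for fixed $\epsilon>0$. For randomized shuffling with $P=O(N)$, $U\ge NP$ and failure probability below $1/100$, we prove a lower bound of $\Omega(\sqrt{\log N/(M\log M)})$ supersteps.
\end{abstract}

\section{Introduction}

The \emph{MapReduce framework}~\cite{dg} lets the designer of a parallel algorithm address data by key, and leaves it to the system to decide where each key lives. Karloff {\it et al.}~\cite{ksv} and Goodrich, Sitchinava and Zhang~\cite{gsz} turned the framework into a model of computation and related it to the classical parallel models. In particular, Goodrich {\it et al.} show that a Bulk-Synchronous Parallel (BSP) algorithm~\cite{valiant} with $R$ supersteps runs in $O(R)$ MapReduce rounds, and they call the two models ``almost equivalent.''

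One difference remains. Their model has a node for every key, the set of nodes may be infinite, and a node that holds nothing costs nothing. Their algorithms use this freedom: random indexing of $N$ items runs on a tree with at least $N^3$ leaves, and the ``invisible funnels'' of the PRAM simulation have a leaf for every combination of a processor and a memory cell. A BSP machine has a fixed number of processors.

This paper asks whether the simulation of~\cite{gsz} can be improved to an equivalence. We show that it cannot. A deterministic BSP simulation of the shuffle step that is asymptotically faster than sorting has to pay for almost every possible key, whether or not that key occurs.

\subsection{The Shuffle Step}
The input to a shuffle consists of $N$ \emph{slots}, assigned in a fixed way to $P$ processors, with at most $M$ slots per processor. We assume $2\le M<N$ and put $n=\lceil N/M\rceil$, so that $2\le n\le P$. Each slot is empty or holds an item with a key in $[U]=\{1,\dots,U\}$. The input is \emph{$m$-bounded} if no key occurs more than $m$ times. To \emph{shuffle} the input is to bring all items with the same key together at some processor.

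We prove lower bounds for an easier task. To \emph{detect duplicates}, some processor must raise a flag if a key is repeated, and no processor may do so otherwise. The other processors need not learn the outcome. On $m$-bounded inputs, the usual word-counting program does this in one MapReduce round, with reducers of size $O(m)$ and $O(N)$ communication, for every $U$.

For $m\le M$, a BSP machine has three standard ways to shuffle (see Appendix~\ref{app}):
\begin{itemize}
\item \emph{Direct addressing} gives every possible key its own processor and superstep, shared with $\lfloor M/m\rfloor-1$ other keys. It takes $\lceil U/(P\lfloor M/m\rfloor)\rceil$ supersteps.
\item \emph{Sorting} takes $O(\log_M N)$ supersteps, if $M$ and $PM/N$ exceed a constant.
\item \emph{Hashing} takes one superstep, but may send too many items to one processor.
\end{itemize}

\subsection{Evaluating BSP Simulations}
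An algorithm runs for $R\ge1$ supersteps. In each superstep, every processor sends messages to at most $M$ other processors. An \emph{overflow} occurs if a processor receives messages from more than $M$ processors in one superstep. As in~\cite{gsz}, and as is usual in massively parallel computation, an overflow is a failure. A deterministic algorithm must therefore avoid overflows on all legal inputs. A randomized algorithm is a distribution over deterministic programs, and it is \emph{overflow-free} if none of these programs overflows on a legal input.

Our lower bounds make no assumption about what messages contain. Their length, the local memory and the local computation are unlimited, programs may be non-uniform, and a receiver learns the name of each sender. In our upper bounds, a processor sends and receives at most $M$ items per superstep.

\subsection{Earlier Simulations and Lower Bounds}
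Pace~\cite{pace} simulates a MapReduce round in $O(1)$ supersteps when the task times are known and the input is much larger than the number of processors. Sanders~\cite{sanders} gives a randomized simulation with optimal expected work and communication volume. Pietracaprina {\it et al.}~\cite{pprsu} observe that $O(\log_M N)$ is an upper bound on the advantage of MapReduce over a machine with a fixed number of processors. We know of no earlier proof that the advantage in rounds exceeds a constant.

The $\Omega(\log_M N)$ lower bounds of Goodrich~\cite{goodrich}, Roughgarden {\it et al.}~\cite{rvw} and Charikar {\it et al.}~\cite{cmt} concern outputs that depend on much of the input, such as OR or connectivity. They hold for any number of processors, so they do not apply to a task that enough processors can finish in one superstep. The bounds of Beame {\it et al.}~\cite{bks} do depend on the number of processors, but beyond one round they restrict the contents of messages. Lower bounds for element distinctness on concurrent-write PRAMs~\cite{boppana,edmonds} concern a single global answer, and keys from a very large universe.

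\subsection{Our Contributions}
We show that every deterministic algorithm that detects duplicates in $m$-bounded inputs, $2\le m\le M$, satisfies
\[
P\,R\,\lfloor M/m\rfloor\ \ge\ \Bigl(1-\frac{2(8M)^{3R}}{n}\Bigr)\,U .
\]
So as long as $(8M)^{3R}=o(n)$, direct addressing is optimal, including its leading constant. When $M$ and $PM/N$ exceed a constant, it follows that a deterministic shuffle takes $\Theta(\min\{\lceil mU/(PM)\rceil,\log_M N\})$ supersteps. If $PM=O(N)$, a universe of size $N\log N$ already makes shuffling as slow as sorting. The proof rests on a structure theorem for deterministic algorithms. It says that, apart from keys that have a reserved place and a few exceptional cases, each processor can notice single items from only a small, fixed set of sources.

The separation does not depend on a promise about the input. Detecting two mutual pointers takes one MapReduce round on every input, but $\Omega(\epsilon\log_M N)$ deterministic supersteps when $P\le N^{2-\epsilon}$.

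We also show that an index does not help. Suppose a set of $N$ keys is preprocessed in any way into equal-sized local tables, each of at least $\log_2P$ bits and of $N^{2-\epsilon}$ bits in all. Then a deterministic exact-match multi-search with distinct queries still takes $\Omega(\min\{U/(PM),\epsilon\log_M N\})$ supersteps. In MapReduce it takes two rounds.

Finally, we consider randomized algorithms that may overflow. With $P=O(N)$, $U\ge NP$ and failure probability below $1/100$, they need $\Omega(\sqrt{\log N/(M\log M)})$ supersteps on $2$-bounded inputs. Constant slowdown thus requires $M=\Omega(\log N/\log\log N)$, while hashing achieves it with $M=O(\log N)$. Unlike the deterministic bound, this one is not known to be tight.

\paragraph{Roadmap.} Section~\ref{sec:generic} proves the structure theorem. Section~\ref{sec:sim} derives the lower bounds for shuffling and for mutual pointers. Section~\ref{sec:search} treats multi-searching and randomized algorithms.

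\section{Generic BSP Computations}\label{sec:generic}
In this section we fix a deterministic program with $R$ supersteps and study how a single item can influence it. Throughout the paper,
\[
\Lambda=(2M+1)^R,\qquad K=(8M)^R .
\]
Note that $K\ge16$ and $2\Lambda\le K$.

Choose $n$ processors that own a slot, call them $1,\dots,n$, and choose one slot at each. All other slots stay empty. The \emph{pair} $e=(i,y)\in[n]\times[U]$ stands for an item with key $y$ at the \emph{source} $i$. An \emph{input} is then a set of pairs with distinct sources. We write $X+e$ for $X\cup\{e\}$.

The \emph{state} $\sigma_t(v,X)$ of processor $v$ on input $X$ consists of its name, its initial data, and the record of what it has received in supersteps $1,\dots,t$. This state determines what $v$ sends in superstep $t+1$, and $\sigma_R(v,X)$ determines its output. For the analysis, a run that overflows continues with all messages delivered, and still obeys the limit on sending. The \emph{cone} of $X$ at time $t$ is
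\[
C_t(X)=\{v:\sigma_t(v,X)\ne\sigma_t(v,\emptyset)\}.
\]
Cones grow with $t$, and $C_0(X)$ is the set of sources of $X$. For a single pair we write $C_t(e)$ or $C_t(i,y)$.

We say that $e$ \emph{hits} $(v,t)$ if, on input $\{e\}$, some processor of $C_{t-1}(e)$ sends to $v$ in superstep $t$. Let $W(v,t)$ consist of $v$ and the processors that send to $v$ in superstep $t$ on the empty input. If that input causes no overflow, then $|W(v,t)|\le M+1$.

\begin{lemma}\label{lem:cone}
Every program has the following properties.
\begin{enumerate}
\item[(a)] $|C_t(X)|\le(2M+1)^t|X|$.
\item[(b)] Let $C_t(X_1),\dots,C_t(X_r)$ be pairwise disjoint, and let $X=\bigcup_jX_j$. Then $\sigma_t(v,X)=\sigma_t(v,X_j)$ if $v\in C_t(X_j)$, and $\sigma_t(v,X)=\sigma_t(v,\emptyset)$ if $v$ lies in none of these cones.
\item[(c)] If $v\in C_t(e)$ and $C_{t-1}(e)\cap W(v,t)=\emptyset$, then $e$ hits $(v,t)$.
\item[(d)] If $C_{t-1}(X_1),\dots,C_{t-1}(X_r)$ are pairwise disjoint, and $M+1$ of the $X_j$ are single pairs that hit $(v,t)$, then $\bigcup_jX_j$ causes an overflow.
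\end{enumerate}
\end{lemma}

\begin{proof}
(a) A processor of $C_t(X)\setminus C_{t-1}(X)$ receives a message from $C_{t-1}(X)$ in superstep $t$, either on $X$ or on $\emptyset$. Each processor sends to at most $M$ others in each of the two runs.

(b) Disjoint cones have disjoint sources, so $X$ is an input and the claim holds for $t=0$. For the inductive step, fix $v$. Let $Y=X_j$ if $v\in C_t(X_j)$, and let $Y=\emptyset$ if there is no such $j$. By induction, a processor $u$ has the same state at time $t-1$ on $X$ and on $Y$, unless $u\in C_{t-1}(X_h)$ for some $X_h\ne Y$. Such a $u$ is not $v$. In superstep $t$ it sends $v$ the same message, or no message, on $X$ as on $X_h$ (by induction), on $X_h$ as on $\emptyset$ (since $v\notin C_t(X_h)$), and on $\emptyset$ as on $Y$ (since $u\notin C_{t-1}(Y)$). Hence $\sigma_t(v,X)=\sigma_t(v,Y)$.

(c) On $\{e\}$, the processors of $W(v,t)$ have the same states at time $t-1$ as on $\emptyset$. So $v$ must hear from a new sender, and that sender lies in $C_{t-1}(e)$.

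(d) By (b) at time $t-1$, each of the $M+1$ disjoint cones contains a processor that sends to $v$ in superstep $t$.
\end{proof}

\subsection{Sensitivity and Reserved Keys}
The limit on sending bounds how many processors one pair can influence. The limit on receiving bounds how many compatible pairs can influence one processor, although silence also carries information. The next lemma adapts the argument of Cook, Dwork and Reischuk~\cite{cdr} for exclusive-write PRAMs; see also~\cite{dkr} for machines with few concurrent writes.

\begin{lemma}\label{lem:sens}
Let $F$ be an input none of whose subsets causes an overflow. Then each processor lies in $C_R(e)$ for at most $K$ pairs $e\in F$.
\end{lemma}

\begin{proof}
For $X\subseteq F$, say that $e\in F\setminus X$ \emph{affects} $(v,t)$ on $X$ if $\sigma_t(v,X+e)\ne\sigma_t(v,X)$. We show by induction on $t$ that, for all $v$ and $X$, at most $(8M)^t$ pairs do so. This is clear for $t=0$.

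Let $t\ge1$ and $s=(8M)^{t-1}$. Below, ``sends'' means ``sends to $v$ in superstep $t$.'' At most $(M+1)s$ pairs affect $(u,t-1)$ on $X$ for some $u$ that equals $v$ or sends on $X$. Let $F_0$ be the set of the other pairs that affect $(v,t)$ on $X$. For each $f\in F_0$ there is a processor $u(f)$ that sends on $X+f$ but not on $X$. It suffices to show that $|F_0|\le6Ms$, so suppose otherwise.

Put $X_0=X$ and $Z_0=\emptyset$. For $j\le M+1$ we construct an input $X_j\subseteq F$, a set $Z_j$ of $j$ processors, and a set $F_j\subseteq F_0\setminus X_j$, such that
\begin{itemize}
\item every processor of $Z_j$ sends on $X_j$;
\item for every $f\in F_j$, the processor $u(f)$ sends on $X_j+f$ but not on $X_j$;
\item $|F_j|\ge|F_0|-4js$.
\end{itemize}
Suppose this is done for some $j\le M$, so that $|F_j|>2Ms$. For $e,f\in F_j$, say that $e$ \emph{spoils} $f$ if $e$ affects $(u(f),t-1)$ on $X_j$, or if $e\ne f$ and $e$ affects $(u(f),t-1)$ on $X_j+f$. Each pair spoils itself and is spoiled by at most $2s$ pairs. At most $js<|F_j|/2$ pairs affect $(z,t-1)$ on $X_j$ for some $z\in Z_j$. By averaging, one of the remaining pairs $e\in F_j$ spoils at most $4s$ pairs. Put $X_{j+1}=X_j+e$ and $Z_{j+1}=Z_j\cup\{u(e)\}$, and let $F_{j+1}$ consist of the pairs of $F_j$ that $e$ does not spoil. Here $u(e)\notin Z_j$, because $u(e)$ does not send on $X_j$. All three properties are preserved.

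On $X_{M+1}$ there are $M+1$ senders, a contradiction.
\end{proof}

The lemma still allows a processor to notice $K$ different keys from every source. We now show that only $\lfloor M/m\rfloor$ keys per processor and superstep can be treated in this way. The idea is to delete a few pairs so that the number of sources from which a processor notices a key is always either small or very large. At the first moment this number is large, it has jumped, and many senders must be addressing one processor without being able to hear of each other. That processor must have room for all of them.

\begin{theorem}\label{thm:structure}
Let $1\le m\le M$, and suppose that no $m$-bounded input causes an overflow. Then there are
\begin{itemize}
\item a set $H$ of at most $PR\lfloor M/m\rfloor$ \emph{reserved} keys,
\item a set $E$ of at most $PRK^3/2$ \emph{exceptional} pairs, and
\item for each processor $v$, a set $A_v$ of at most $K$ sources,
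\end{itemize}
such that $i\in A_v$ whenever $v\in C_R(i,y)$, $y\notin H$ and $(i,y)\notin E$.
\end{theorem}

\begin{proof}
View the pairs $e$ with $v\in C_R(e)$ as the edges of a bipartite graph on sources and keys. A matching is a $1$-bounded input, so it has at most $K$ edges by Lemma~\ref{lem:sens}. By K\H{o}nig's theorem the graph has a vertex cover of size at most $K$. Let $A_v$ be the sources and $B_v$ the keys in this cover.

Start with $E=\emptyset$, and let
\[
w(v,t,y)=|\{i:(i,y)\notin E,\ v\in C_t(i,y)\}| .
\]
While there is a triple with $1\le t\le R$, $y\in B_v$ and $0<w(v,t,y)\le K\Lambda$, add the pairs counted by $w(v,t,y)$ to $E$. Each of the at most $PRK$ triples is used at most once, so $|E|\le PRK^2\Lambda\le PRK^3/2$. If $y\notin B_v$ then $w(v,t,y)\le|A_v|\le K$, and always $w(v,0,y)\le1$. Hence, when the process stops,
\begin{equation}\label{eq:gap}
w(v,t,y)\le K\quad\text{or}\quad w(v,t,y)>K\Lambda\qquad\text{for all }v,t,y.
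\end{equation}

Let $H$ be the set of keys $y$ for which the second alternative holds for some $(v,t)$. Suppose that $v\in C_R(i,y)$, $y\notin H$ and $(i,y)\notin E$. Then $0<w(v,R,y)\le K\Lambda$. Since the process has stopped, $y\notin B_v$, and so $i\in A_v$.

It remains to bound $|H|$. Assign each $y\in H$ to some $(v,t)$ with $w(v,t,y)>K\Lambda$ and $t$ as small as possible. Then $t\ge1$, and by~\eqref{eq:gap},
\begin{equation}\label{eq:light}
w(u,t-1,y)\le K\qquad\text{for every processor }u.
\end{equation}
Suppose that more than $\lfloor M/m\rfloor$ keys are assigned to the same $(v,t)$. Then we can form a list $y_1,\dots,y_{M+1}$ of these keys in which none appears more than $m$ times. We choose pairs $e_j=(i_j,y_j)\notin E$ one at a time, so that $v\in C_t(e_j)$ and $C_{t-1}(e_j)$ avoids the set
\[
W(v,t)\cup C_{t-1}(e_1)\cup\dots\cup C_{t-1}(e_{j-1}).
\]
This set has at most $M+1+M(2M+1)^{t-1}\le\Lambda$ processors. By~\eqref{eq:light} it rules out at most $K\Lambda$ of the more than $K\Lambda$ candidates, so the choice is always possible. By Lemma~\ref{lem:cone}(c) and (d), the $m$-bounded input $\{e_1,\dots,e_{M+1}\}$ causes an overflow. This contradiction shows that $|H|\le PR\lfloor M/m\rfloor$.
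\end{proof}

\section{Simulating MapReduce Algorithms}\label{sec:sim}
In this section we apply these tools to two one-round MapReduce algorithms.

\subsection{Simulating a shuffle}
For a deterministic program, let $\pi$ be the probability that $C_R(i,y)$ and $C_R(j,y)$ intersect, where $i,j\in[n]$ and $y\in[U]$ are uniform and independent.

\begin{lemma}\label{lem:meet}
If a randomized algorithm detects duplicates with error probability at most $\delta$ on every $2$-bounded input, then $\Ex[\pi]\ge1-4\delta$.
\end{lemma}

\begin{proof}
Fix $e=(i,y)$ and $f=(j,y)$. If their cones are disjoint, then $i\ne j$. By Lemma~\ref{lem:cone}(b), the final state of each processor on $\{e,f\}$ is also its final state on one of $\emptyset$, $\{e\}$ and $\{f\}$. A flag must be raised on the first of these four inputs and on none of the others, so the program errs on one of them. This has probability at most $4\delta$.
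\end{proof}

\begin{theorem}\label{thm:main}
Let $2\le m\le M$. If an overflow-free algorithm detects duplicates in $m$-bounded inputs with $P$ processors, $R$ supersteps and error probability at most $\delta$, then
\[
P\,R\,\lfloor M/m\rfloor\ \ge\ \Bigl(1-4\delta-\frac{2(8M)^{3R}}{n}\Bigr)\,U .
\]
\end{theorem}

\begin{proof}
Put $\xi=K^3/n$ and $x=PR\lfloor M/m\rfloor/U$. Apply Theorem~\ref{thm:structure} to any program in the support. Suppose that $y\notin H$, that neither $(i,y)$ nor $(j,y)$ is exceptional, and that their cones intersect. Then $j$ lies in $\bigcup_{v\in C_R(i,y)}A_v$, a set of at most $K\Lambda$ sources. Hence
\[
\pi\le\frac{|H|}{U}+\frac{2|E|}{nU}+\frac{K\Lambda}{n}\le x+\xi x+\xi .
\]
Lemma~\ref{lem:meet} now gives $x\ge(1-4\delta-\xi)/(1+\xi)\ge1-4\delta-2\xi$.
\end{proof}

\begin{theorem}\label{thm:tight}
There is a constant $c$ such that, for $M\ge c$, $PM\ge cN$ and $2\le m\le M$, the least number of supersteps in which $m$-bounded inputs can be shuffled deterministically is
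\[
\Theta\bigl(\min\{\lceil mU/(PM)\rceil,\ \log_MN\}\bigr).
\]
The same holds for detecting duplicates. The lower bound does not need the conditions involving $c$.
\end{theorem}

\begin{proof}
The upper bounds are in Appendix~\ref{app}. If $K^3\le n/4$, then Theorem~\ref{thm:main} gives $R\ge mU/(2PM)$. Otherwise $(8M)^{3R+1}>N$. Since $R\ge1$ and $8M\le M^4$, this gives $R\ge\frac1{16}\log_MN$.
\end{proof}

\paragraph{Applications.}
If $U\ge PM\log_M N$, one MapReduce round with $O(N)$ communication can cost $\Omega(\log_MN)$ deterministic supersteps. So the BSP simulation of~\cite[Theorem~3.1]{gsz} has no deterministic converse, and the upper bound observed in~\cite{pprsu} is attained.

A generic computation in the sense of~\cite[Section~2]{gsz}, with fixed input nodes and a finite node set $V$, is a BSP algorithm in our sense with $P=|V|$. This remains true with the FIFO buffers of~\cite[Section~4.2]{gsz}, since a node there still hears from at most $M$ nodes per round. Thus, in both versions, a deterministic duplicate test in $O(1)$ rounds needs $|V|=\Omega(U/M)$ when $M=N^{o(1)}$, although word counting uses only $O(N)$ nodes on any one input.

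We also obtain a fine hierarchy in the number of processors. Let $(8M)^{3R}=o(n)$ and $U=PR\lfloor M/m\rfloor$. Then $P$ processors detect duplicates deterministically in $R$ supersteps, but for any fixed $\epsilon>0$ and large $n$, $(1-\epsilon)P$ processors do not.

\subsection{Simulating an algorithm without a promise}
In the \emph{mutual pointers} problem, each slot $i\in[N]$ is empty or holds a pointer $p(i)\in[N]$. Some processor must raise a flag if and only if $p(i)=j$ and $p(j)=i$ for some $i\ne j$. Every input is legal. In MapReduce we give slot $i$ the key $\{i,p(i)\}$ and detect duplicates. No key can occur more than twice, so one round suffices. Like the invisible funnels of~\cite{gsz}, this algorithm uses a quadratic number of nodes, almost all of them empty. Here Lemma~\ref{lem:sens} alone shows that they are needed.

\begin{theorem}\label{thm:mutual}
Every deterministic algorithm for mutual pointers satisfies $P\,(8M)^{2R}\ge n(n-1)$. In particular, $R=\Omega(\epsilon\log_MN)$ if $P\le N^{2-\epsilon}$.
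\end{theorem}

\begin{proof}
Number the chosen slots $1,\dots,n$, and let the pair $(i,j)$ mean $p(i)=j$. No input causes an overflow. So by Lemma~\ref{lem:sens}, the pairs whose cones contain a given processor have at most $K$ different sources. For $i\ne j$, the cones of $(i,j)$ and $(j,i)$ must intersect, by the argument of Lemma~\ref{lem:meet}. One processor can lie in this intersection for at most $K^2$ choices of $(i,j)$, so $PK^2\ge n(n-1)$. If $P\le N^{2-\epsilon}$, it follows that $(8M)^{2R+2}\ge N^\epsilon$.
\end{proof}

\section{Multi-searching and Hashing}\label{sec:search}
There are two natural ways around Theorem~\ref{thm:tight}: to build an index in advance, and to accept a small probability of overflow. We consider them in turn.

\subsection{Multi-searching}
Consider the exact-match case of multi-searching. A set $D\subseteq[U]$ of $N$ keys is given in advance. Each processor stores a table of $b\ge\log_2P$ bits that may depend on $D$ in any way, and the program does not otherwise depend on $D$. Then \emph{distinct} query keys are placed in the slots, and the owner of each query must learn whether it is in $D$. Only the tables are limited in size; working memory and messages remain unlimited.

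In MapReduce, node $y$ stores a marker if $y\in D$, and all queries are answered in two rounds. A single query also takes $O(1)$ probes to a perfect hash table~\cite{fks}. Since the queries are distinct, no answer has to be broadcast. Nevertheless, a deterministic BSP algorithm must reserve addresses for a constant fraction of the universe, take as long as sorting, or use tables much larger than $D$. The proof combines Theorem~\ref{thm:structure} with an encoding argument of the kind used in cell-probe lower bounds.

\begin{theorem}\label{thm:search}
If $U\ge6PRM$ and $(8M)^{3R}\le n$, then every deterministic algorithm for exact-match multi-searching with distinct queries satisfies
\[
Pb\ \ge\ \frac{nN}{2\,(8M)^{2R}} .
\]
Consequently, for every $U$, if $Pb\le N^{2-\epsilon}$ with $0<\epsilon\le1$, then $R=\Omega(\min\{U/(PM),\ \epsilon\log_MN\})$.
\end{theorem}

\begin{proof}
Fix $D$, count the tables as initial data, and apply Theorem~\ref{thm:structure} with $m=1$. For a source $i$, let $V_i=\{v:i\in A_v\}$ and $E_i=\{y:(i,y)\in E\}$. The averages of $|V_i|$ and $|E_i|$ are at most $PK/n$ and $PRK^3/(2n)$. So some $i$ satisfies
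\[
|V_i|\le2PK/n\qquad\text{and}\qquad|E_i|\le PRK^3/n\le PR .
\]
For each $y\notin H\cup E_i$ we have $C_R(i,y)\subseteq V_i$. Such a key exists, so $i\in V_i$. Let the \emph{code} of $D$ be the list of states $\sigma_R(v,\emptyset)$ for $v\in V_i$, with $v=i$ first, padded by repetition to length $\lfloor2PK/n\rfloor$.

We first count codes. Over all $v$ and $D$, there are at most $P2^b$ states $\sigma_0(v,\emptyset)$. A state at time $t$ is determined by the states at time $t-1$ of the processor itself and of its at most $M$ senders. So there are at most $(P2^b)^{(M+1)^R}$ states $\sigma_R(v,\emptyset)$. Since $P\le2^b$ and $2(M+1)^R\le K$, there are at most $2^{2bPK^2/n}$ codes.

Next we bound the number of sets with a given code. From the code, we can simulate the processors of $V_i$ on any input $\{(i,y)\}$, supplying the messages from outside $V_i$ as they were on the empty input. We stop if some processor of $V_i$ behaves towards a processor outside $V_i$ differently than it did on the empty input. Up to that point the simulation is exact, so it stops only if $C_R(i,y)\not\subseteq V_i$. If it does not stop, it tells us whether $y\in D$. Let $Y$ be the set of keys for which the simulation stops or answers yes. The code determines $Y$, and
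\[
D\subseteq Y\subseteq D\cup H\cup E_i .
\]
Since $N\le PM$, we have $|Y|\le3PRM\le U/2$. Thus at most $\binom{\lfloor U/2\rfloor}{N}\le2^{-N}\binom UN$ sets share a code, and there are at least $2^N$ codes. Hence $2bPK^2/n\ge N$.

For the last statement, one of $R>U/(6PM)$, $(8M)^{3R+1}>N$ and $(8M)^{2R+1}\ge N^\epsilon$ must hold.
\end{proof}

\subsection{Hashing}
On $2$-bounded inputs, hashing overflows with probability at most $P\,(en/P)^{M/2}$, where $e$ is the base of the natural logarithm. We prove a lower bound of the same shape for all algorithms with few supersteps.

Lemma~\ref{lem:sens} is no longer available, since a program may overflow on some inputs. In place of the gap~\eqref{eq:gap} we use thresholds that grow with time. This costs a square root, as in the lower bounds for compaction on EREW PRAMs by Fich {\it et al.}~\cite{fkklr} and MacKenzie~\cite{mackenzie}. Put
\[
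k=M+1,\qquad Q=K^7,\qquad G=(8M)^{21R^2},
\]
so that $Q\ge256k^2R\Lambda^2$ and $G\ge Q^{R+2}$. In the two lemmas below we assume that $n\ge G$ and $U\ge GP$.

Call a program \emph{useful} if $\pi\ge1/2$ and the empty input causes no overflow. The \emph{density} of a set of pairs is its size divided by $nU$. We first show that, in a useful program, many pairs address a processor without hearing of the other pairs that do so.

\begin{lemma}\label{lem:classes}
For every useful program there are disjoint sets of pairs, called \emph{classes}, each labeled by some $(v,t)$ with $1\le t\le R$, that have the following properties. For $e$ in a class with label $(v,t)$, write $C^-(e)=C_{t-1}(e)$.
\begin{enumerate}
\item[(a)] Every pair hits the label of its class.
\item[(b)] Every class has density at least $\alpha_0=1/(20PR)$, and their union has density $\gamma\ge1/10$.
\item[(c)] Every processor lies in $C^-(e)$ for at most a $40R\Lambda/Q$ fraction of the pairs $e$ of any one class.
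\item[(d)] For every processor $u$, the pairs $e$ of all classes with $u\in C^-(e)$ have density at most $Q^R/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_t(v)=\Pr_{i,y}[v\in C_t(i,y)]$ and $\mu_t(v\mid y)=\Pr_i[v\in C_t(i,y)]$. Call the pair $(i,y)$ \emph{exposed} at time $t$ if some $v\in C_t(i,y)$ satisfies
\begin{equation}\label{eq:exposed}
\mu_t(v)\ge Q^{t+1}/n\qquad\text{or}\qquad\mu_t(v\mid y)\ge Q^{t-R-1}.
\end{equation}
No pair is exposed at time $0$, when both quantities are at most $1/n$. If $(i,y)$ is not exposed at time $R$, then its cone meets $C_R(j,y)$ for at most a $\Lambda/Q\le1/10$ fraction of the sources $j$. Since $\pi\ge1/2$, the pairs that are exposed at some time have density at least $2/5$.

For each such pair $(i,y)$, take the first time $t$ at which it is exposed and a witness $v$. If the first inequality of~\eqref{eq:exposed} holds, put the pair in a \emph{cell} indexed by $(v,t)$, whose \emph{scale} is $Q^{t+1}/n$. Otherwise put it in a cell indexed by $(v,t,y)$, whose scale is $Q^{t-R-1}/U$. For every $t$ and $y$ we have $\sum_v\mu_t(v)\le\Lambda$ and $\sum_v\mu_t(v\mid y)\le\Lambda$. So the scales of the nonempty cells sum to at most $2R\Lambda$. The pairs in a cell with time $t$ and scale $s$ are not exposed at time $t-1$. Hence
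\begin{equation}\label{eq:cell}
\text{for every $u$, the pairs $e$ of the cell with $u\in C_{t-1}(e)$ have density at most $s/Q$.}
\end{equation}

Discard every cell whose density is less than $s/(20R\Lambda)$, where $s$ is its scale. Density at least $3/10$ remains. From each remaining cell, remove the pairs $e$ for which $C_{t-1}(e)$ meets $W(v,t)$. By~\eqref{eq:cell} these have density at most $ks/Q\le s/(40R\Lambda)$, so each cell keeps at least half of its pairs. Those that are left hit $(v,t)$, by Lemma~\ref{lem:cone}(c). By~\eqref{eq:cell} again, each cell now has property~(c).

Merge the cells with the same $(v,t)$ into one class, which preserves (a) and (c), and discard the classes of density less than $\alpha_0$. There are at most $PR$ classes, so density at least $3/20-1/20$ remains. This proves (b).

For (d), let $t$ be the latest time in the label of a class that contains a pair $e$ with $u\in C^-(e)$. That pair is not exposed at time $t-1$, so $\mu_{t-1}(u)<Q^t/n$. Since cones grow with time, $\mu_{t-1}(u)$ counts all the pairs in question.
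\end{proof}

The hard input does not depend on the program. Let $\ell=\lfloor n/Q^{R+1}\rfloor$, so that $\ell\ge Q\ge2k^2$. For a sequence $\omega$ of pairs, let $X(\omega)$ be the input obtained by dropping every entry that shares its source or its key with another entry. All keys of $X(\omega)$ are distinct. We plant an overflow in $\omega$, and then compare the planted distribution with the uniform one by the standard second moment method.

\begin{lemma}\label{lem:plant}
Let $\rho=P\,(n/(GP))^k$, and let $\omega$ consist of $\ell$ independent uniform pairs. Every useful program overflows on $X(\omega)$ with probability at least $\min\{1,\rho\}/84$.
\end{lemma}

\begin{proof}
Let $\alpha_T$ be the density of the class $T$. Define the planted distribution $\nu$ as follows. Choose a class $T$ with probability $\alpha_T/\gamma$, and a uniform set $I$ of $k$ positions. Fill these positions with independent uniform pairs of $T$, and the other positions with independent uniform pairs. Each planted pair is then uniform on the union of the classes, and independent of the unplanted entries.

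Let $\omega'$ be the sequence of unplanted entries. Let $Z$ consist of $C_R(X(\omega'))$ and all sources in $\omega'$. By Lemma~\ref{lem:cone}(a), $|Z|\le\ell\Lambda$. We bound three events using Lemma~\ref{lem:classes}.
\begin{itemize}
\item For some planted $e$, the cone $C^-(e)$ meets $Z$. By (b) and (d), this has probability at most $k\ell\Lambda Q^R/(n\gamma)\le10k\Lambda/Q$.
\item The cones $C^-$ of two planted entries meet. By (c), this has probability at most $40k^2R\Lambda^2/Q$.
\item A planted entry shares its key with another entry. By (b), and since $\ell\le P\le U/Q$, this has probability at most $k\ell/U+k^2/(U\alpha_0)\le21k^2R/Q$.
\end{itemize}
The three probabilities sum to at most $71/256<1/2$. Suppose that none of the events occurs. Since $C^-(e)$ contains the source of $e$, the input $X(\omega)$ consists of $X(\omega')$ and the $k$ planted pairs. It causes an overflow by Lemma~\ref{lem:cone}(d). So an overflow has probability at least $1/2$ under $\nu$.

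From now on, probabilities and expectations refer to uniform $\omega$. The likelihood ratio of $\nu$ is
\[
L(\omega)=\sum_T\frac{\alpha_T}{\gamma}\binom{\ell}{k}^{-1}\sum_{|I|=k}\frac{\mathbf 1[\omega_j\in T\text{ for all }j\in I]}{\alpha_T^{k}} .
\]
Expand $\Ex[L^2]$ as a sum over $(T,I)$ and $(T',I')$. The product of the two last fractions has expectation at most $1$ if $T\ne T'$, because the classes are disjoint. It has expectation $\alpha_T^{-|I\cap I'|}$ if $T=T'$. Two uniform $k$-sets have $j$ common positions with probability at most $\binom kj(k/\ell)^j$. Therefore
\[
\Ex[L^2]\le1+\sum_T\frac{\alpha_T^2}{\gamma^2}\Bigl(1+\frac{k}{\ell\alpha_T}\Bigr)^k\le1+10\max_{\alpha_0\le\alpha\le1}g(\alpha),
\qquad g(\alpha)=\alpha\Bigl(1+\frac{k}{\ell\alpha}\Bigr)^k .
\]
The function $g$ is a nonnegative combination of the convex functions $\alpha^{1-j}$, $0\le j\le k$, so its maximum is at an endpoint. We have $g(1)\le2$, since $\ell\ge2k^2$. Also $1+k/(\ell\alpha_0)\le41kRQ^{R+1}P/n\le GP/n$, so $10g(\alpha_0)\le1/\rho$. Hence $\Ex[L^2]\le21\max\{1,1/\rho\}$. By the Cauchy--Schwarz inequality,
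\[
\tfrac14\le\Ex[L\cdot\mathbf 1_{\text{overflow}}]^2\le\Ex[L^2]\,\Pr[\text{overflow}],
\]
which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:random}
Let $G=(8M)^{21R^2}$, and suppose that $n\ge G$ and $U\ge GP$. Every randomized algorithm for detecting duplicates with $P$ processors and $R$ supersteps has a $2$-bounded input on which it overflows or errs with probability at least
\[
\frac1{100}\,\min\Bigl\{1,\ P\Bigl(\frac{n}{GP}\Bigr)^{M+1}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\delta$ be the largest failure probability on a $2$-bounded input. We may assume $\delta<1/100$. By Lemma~\ref{lem:meet} and Markov's inequality, $\Pr[\pi<1/2]\le8\delta$. The empty input causes an overflow with probability at most $\delta$. So the program is useful with probability at least $1-9\delta>0.91$. Lemma~\ref{lem:plant} now gives $\delta\ge0.91\min\{1,\rho\}/84\ge\min\{1,\rho\}/100$.
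\end{proof}

\paragraph{Applications.}
Let $P=O(N)$ and $U\ge NP$, and let the failure probability be less than $1/100$. By Theorem~\ref{thm:random}, either $G>n$, or $(GP/n)^{M+1}>P\ge n$. Since $P/n=O(M)$ and $n\ge N/M$, both cases give
\[
R=\Omega\Bigl(\sqrt{\frac{\log N}{M\log M}}\Bigr).
\]
For constant $M$, one MapReduce round can therefore cost $\Omega(\sqrt{\log N})$ supersteps, even with shared randomness. We do not know whether this can be raised to $\Omega(\log N)$.

\appendix
\section{Direct Addressing, Sorting, and Hashing}\label{app}
For completeness we describe the three standard ways to shuffle an $m$-bounded input, where $m\le M$.

\paragraph{Direct addressing.}
Split $[U]$ into blocks of at most $\lfloor M/m\rfloor$ keys, and give each block its own combination of a processor and a superstep. This needs $\lceil U/(P\lfloor M/m\rfloor)\rceil$ supersteps. Send each item to the processor of its block in the superstep of its block. A processor sends at most $M$ items in all, and receives at most $m\lfloor M/m\rfloor\le M$ items per superstep.

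\paragraph{Sorting.}
We use the following result of Goodrich~\cite{goodrich}. There is a constant $c_1\ge1$ such that $p$ processors holding $\beta$ items each can sort them deterministically, ending with $\beta$ items each, in $O(\log(\beta p)/\log(\beta+1))$ supersteps in which every processor sends and receives at most $c_1\beta$ items.

Let $c=2c_1$, $M\ge c$ and $PM\ge cN$. Take $\beta=\lfloor M/c_1\rfloor\ge M/c$ and $p=\lceil N/\beta\rceil\le P$. In one superstep, move the slots to the first $p$ processors, at most $\beta$ to each. Fill empty places with the key $+\infty$, and sort, breaking ties by position. Then pass copies of the sorted blocks to the left $\lceil M/\beta\rceil=O(1)$ times. The processor that holds the first item with a given key now has all items with that key. The total is $O(\log_MN)$ supersteps.

\paragraph{Hashing.}
Send each item with key $y$ to processor $h(y)$, where $h$ is a shared random function. The load of a processor is a sum of independent variables with values in $[0,m]$, and its mean is at most $N/P$. By the Chernoff bound and a union bound, some load exceeds $M$ with probability at most $P\,(eN/(PM))^{M/m}$. For $m=2$ and $PM\ge6N$, this is at most $P\,2^{-M/2}$.

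\end{document}
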